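# Characterization of Weakly Efficient Points by Finitely Many Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract:** The qualification-free multiplier condition of Heinecke and Oettli is extended to nonconvex problems with arbitrarily many constraints and an ordering cone with nonempty interior. It is assumed that any $k+1$ points of the underlying set have a mixture, with weights uniformly bounded away from 1, whose objective and constraint values are matched or improved by a single point. A feasible point is then weakly efficient if and only if the set splits into $2k$ parts, on each of which the Lagrangian inequality can be met approximately on all finite subsets. Under a closedness assumption $k$ parts suffice. Both numbers are best possible and do not depend on any dimension.

**Zusammenfassung:** Die Multiplikatorbedingung von Heinecke und Oettli, die ohne Regularitätsannahme auskommt, wird auf nichtkonvexe Probleme übertragen; der Ordnungskegel habe innere Punkte. Unter einer schwachen Konvexitätsforderung an je $k+1$ Punkte genügen $2k$ Lagrange-Funktionen, unter einer Abgeschlossenheitsannahme $k$. Beide Schranken sind scharf.

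## 1. Introduction

Heinecke and Oettli [10, Theorem 5] have characterized the weakly efficient points of a convex problem with arbitrarily many constraints. Their condition asks for one nonzero positive functional on the objective space such that, on every finite set of points, the Lagrangian inequality can be met up to any $\varepsilon>0$. It requires no constraint qualification and no topology on the underlying set. Later qualification-free conditions [4], [13], [18] and limiting duality formulas [9] also rest on convexity.

Convexity has been relaxed in two directions. For mappings which are convexlike in the sense of Fan [8] or König [15] there are theorems of the alternative, which yield multiplier rules under Slater-type conditions; see [12]. For convex minimization with $p$ integer variables, Baes, Oertel and Weismantel [2] have given a certificate with at most $2^p$ multiplier vectors, in finite dimensions and under a mixed-integer Slater condition. For other sets in $\mathbb R^n$, Basu et al. [3] have bounded the size of a subgradient certificate by the Helly number, under additional assumptions on the objective and the set.

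In what follows we treat both directions together, without any constraint qualification. The underlying set is arbitrary, and convexity is replaced by a condition on $k+1$ points at a time. One Lagrangian is then no longer enough, even for a linear problem in two rational variables. We show that $2k$ Lagrangians always suffice, and that $k$ suffice under a closedness assumption (Theorem 3). The theorem of [10] is the closed case with $k=1$. König-convexlike problems need at most two Lagrangians, and convex problems with $p$ integer variables at most $2^p$. Our conditions have the approximate form used in [10], so they do not supersede the exact certificates of [2], [3] where those apply.

The main step is a separation theorem for sets which need not be closed (Theorem 2). Its bound does not involve the dimension. For instance it equals 2 for $\mathbb Q^n$, whose Helly number is at least $n+1$. Theorem 4 shows that both bounds are sharp. It also shows that, for affine systems on a subset of a linear space, a bounded number of Lagrangians suffices only if the set satisfies our condition for some $k$. We end with a version for closed cones in locally convex spaces which needs no interior points.

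## 2. Preliminaries

Unless stated otherwise we assume:

- $Y$ is a real linear topological space with dual $Y^*$;
- $P\ne Y$ is a convex cone in $Y$ with $0\in P$ and $\operatorname{int}P\neq\emptyset$;
- $P^*:=\{y^*\in Y^*\mid \langle y^*,y\rangle\ge0\ \ \forall y\in P\}$;
- $C\neq\emptyset$ and $T$ are arbitrary sets, $\Phi:C\to Y$, $\varphi:T\times C\to\mathbb R$.

We write $y\le_P y'$ for $y'-y\in P$, and $y<_Py'$ for $y'-y\in\operatorname{int}P$. With $S:=\{x\in C\mid\varphi(t,x)\le0\ \ \forall t\in T\}$ our problem is

$$\text{w-eff}\,\{\Phi(x),P\mid x\in S\}.\tag{1}$$

A point $x^o\in S$ solves (1) iff for $y^o:=\Phi(x^o)$ the system

$$x\in S,\qquad \Phi(x)<_Py^o\tag{2}$$

has no solution. We shall study (2) for arbitrary $y^o\in Y$.

Let $M$ be a subset of a real linear space and $k\ge1$. We call $M$ *convex of order $k$* iff there is $\theta\in[\frac12,1)$ such that any $k+1$ points of $M$ have a convex combination which lies in $M$ and has all weights $\le\theta$. We call $M$ *polytopally closed* iff $M\cap\operatorname{conv}F$ is closed, in the Euclidean topology of $\operatorname{span}F$, for every finite $F\subset M$. Convex sets are polytopally closed, and so are closed subsets of a linear topological space.

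For a set $B$ let $\Delta(B)$ be the set of finitely supported probability vectors $u=(u_x)_{x\in B}$. We identify each $x\in B$ with its unit vector, so that $\Delta(B)$ is the convex hull of $B$ in this representation. For $u\in\Delta(C)$ put

$$\bar\Phi(u):=\sum_x u_x\Phi(x),\qquad\bar\varphi(t,u):=\sum_xu_x\varphi(t,x).$$

We call $u$ *feasible* iff $\bar\varphi(t,u)\le0$ for all $t\in T$. A point $z\in C$ *realizes* $u$ iff

$$\Phi(z)\le_P\bar\Phi(u),\qquad\varphi(t,z)\le\bar\varphi(t,u)\quad\forall t\in T.$$

Let $\mathcal M$ be the set of all realizable $u$; it contains $C$. We use the following two hypotheses.

**(A$_k$)** There is $\theta\in[\frac12,1)$ such that for any $x_1,\dots,x_{k+1}\in C$ some convex combination of their unit vectors, with all weights $\le\theta$, is realizable.

**(B$_k$)** There is a set $\mathcal M_0$ with $C\subset\mathcal M_0\subset\mathcal M$ which is convex of order $k$ and polytopally closed.

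**Lemma 1.**
(i) If (A$_k$) holds, then $\mathcal M$ is convex of order $k$.
(ii) Let $C$ lie in a linear space and be convex of order $k$. Let $\Phi$ and all $\varphi(t,\cdot)$ be restrictions of a $P$-convex mapping and of convex functions on $\operatorname{conv}C$. Then (A$_k$) holds. If $C$ is polytopally closed, then (B$_k$) holds.

*Proof.* (i) Let $z_i$ realize $u^i$ for $i=1,\dots,k+1$. Apply (A$_k$) to the $z_i$, obtaining weights $\lambda_i$ and a realizing point $z$. Then $z$ realizes $\sum\lambda_iu^i$.

(ii) Let $\mathcal M_0$ be the preimage of $C$ under the barycentre map $u\mapsto\sum u_xx$ on $\Delta(C)$. By Jensen's inequality $\mathcal M_0\subset\mathcal M$. Since the barycentre map is affine, $\mathcal M_0$ inherits both properties from $C$. q.e.d.

Some examples follow.

(a) Convex problems satisfy (B$_1$). So do problems which are convexlike in Fan's sense, that is, with $\mathcal M=\Delta(C)$.

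(b) König's condition says that the midpoint of any two unit vectors is realizable. It implies (A$_1$), and it holds for midpoint convex data on a midpoint convex set.

(c) Let $C=\{x\in C_0\mid Ax\in\mathbb Z^p\}$, where $A$ is linear, $C_0$ is convex and the data are convex on $C_0$. Among $2^p+1$ points of $C$, two have images which are congruent modulo 2, and their midpoint lies in $C$. Hence (B$_{2^p}$) holds. If $C_0$ and the data are only midpoint convex, as when further variables must be rational, then (A$_{2^p}$) still holds.

(d) A set which is convex of order 2 need not be a finite union of convex sets (cf. [14]). Take a triangle-free graph of infinite chromatic number on a set $V$, and delete from $\Delta(V)$ the open segments corresponding to its edges. Among any three remaining points, two are joined by a segment within the set. A finite covering by convex subsets would colour the graph.

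## 3. The closed case

Here and in the next section $M$ and $D$ are disjoint subsets of a real linear space, and $D$ is convex. We want to partition $M$ into $N$ classes, possibly empty, whose convex hulls miss $D$. **It suffices to do this for every finite $F\subset M$.** Indeed, the assignments $M\to\{1,\dots,N\}$ which are admissible on $F$ then form nonempty closed subsets of the compact space $\{1,\dots,N\}^M$. These subsets have the finite intersection property, and a common element is the desired partition.

The present section is preparatory and close to known arguments. These include the parity argument of Doignon [7] and Lovász [17], Hoffman's use of empty polytopes [11], Averkov's bound on the facets of maximal $S$-free sets [1], and the tangent cuts in [2], [3].

**Lemma 2.** Let $G$ and $K$ be disjoint compact subsets of a Euclidean space, with $K$ nonempty and convex. Let $F\subset G$ be finite and $N\ge1$. Assume that $F$ cannot be covered by fewer than $N$ sets $\{\ell\ge0\}$ with $\ell$ affine and negative on $K$. Then there are $x_1,\dots,x_N\in G$ such that

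$$\lambda_0w+\sum_{i=1}^N\lambda_ix_i\notin G$$

whenever $w\in K$, $\lambda_0,\dots,\lambda_N\ge0$, $\sum_{i=0}^N\lambda_i=1$ and $\lambda_1,\dots,\lambda_N<1$.

*Proof.* Put $\psi(x):=\operatorname{dist}(x,K)^2+\eta\|x\|^2$, with $\eta>0$ so small that $\max_K\psi<\min_G\psi$. The function $\psi$ is differentiable and strictly convex. We choose the $x_j$ successively, using the notation

$$\ell_j(x):=\langle\nabla\psi(x_j),x-x_j\rangle,\qquad F_j:=\{a\in F\mid\ell_i(a)<0\ \ \forall i\le j\},$$

$$K_j:=\operatorname{conv}(K\cup\{x_1,\dots,x_j\}\cup F_j),\qquad G_j:=(G\cap K_j)\setminus\{x_1,\dots,x_j\}.$$

The point $x_j$ will be a minimizer of $\psi$ on $G_{j-1}$. We show by induction that $G_j$ is compact, that $K_j\subset K_{j-1}$ and $G_j\subset G_{j-1}$, and that $\ell_j<0$ on $K_j\setminus\{x_j\}$. Clearly $G_0$ is compact.

Let $1\le j\le N$. By assumption $F_{j-1}\ne\emptyset$, and $F_{j-1}\subset G_{j-1}$ because $\ell_i(x_i)=0$. So $x_j$ exists, and the two inclusions follow. For $x\in K\cup\{x_1,\dots,x_{j-1}\}$ we have $x\neq x_j$ and $\psi(x)\le\psi(x_j)$, whence $\ell_j(x)<0$ by strict convexity. Thus $\ell_j$ has a negative maximum on the compact set

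$$K':=\operatorname{conv}(K\cup\{x_1,\dots,x_{j-1}\}\cup F_j).$$

The points of $K_j$ have the form $x_j+s(z-x_j)$ with $z\in K'$ and $0\le s\le1$. Hence $\ell_j<0$ on $K_j\setminus\{x_j\}$. By differentiability there is $s_0\in(0,1]$, independent of $z$, such that $\psi<\psi(x_j)$ at all these points with $0<s<s_0$. Such points do not belong to $G_{j-1}$. Therefore

$$G_j=G_{j-1}\cap\{x_j+s(z-x_j)\mid z\in K',\ s_0\le s\le1\},$$

which is compact.

Now let $x$ be a combination as in the statement. The points $w,x_1,\dots,x_N$ are distinct and lie in every $K_j$. Since $\lambda_j<1$ we obtain $\ell_j(x)<0$, so $x\ne x_j$ for all $j$. Moreover $\psi(w)<\psi(x_1)\le\dots\le\psi(x_N)$, and strict convexity gives $\psi(x)<\psi(x_N)$. If $x$ were in $G$, it would be in $G_{N-1}$, contrary to the choice of $x_N$. q.e.d.

**Theorem 1.** If $M$ is convex of order $k$ and polytopally closed, then $M$ can be partitioned into $k$ classes whose convex hulls miss $D$.

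*Proof.* Let $F\subset M$ be finite. For every $B\subset F$ with $D\cap\operatorname{conv}B\ne\emptyset$ choose a point of this intersection. If there is no such $B$, one class is enough. Otherwise let $K\subset D$ be the convex hull of the chosen points, and let $G:=M\cap\operatorname{conv}F$.

Since $M$ is convex of order $k$, the conclusion of Lemma 2 is false for $N=k+1$. So $F$ is covered by at most $k$ sets $\{\ell\ge0\}$ which miss $K$. This partitions $F$ into $k$ classes whose convex hulls miss $K$. By the choice of $K$ they miss $D$. q.e.d.

## 4. Elimination of closedness

Without closedness Theorem 1 is false, as $M=\mathbb Q$, $D=\{\sqrt2\}$ shows. We cannot pass to the closure of $M$, since it may meet $D$. Instead we work in one face of a simplex at a time, and then combine the faces by means of Dilworth's theorem [6]: *a finite partially ordered set without an antichain of $k+1$ elements is a union of $k$ chains.*

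**Lemma 3.** Let $H$ be a finite-dimensional affine space and $U\subset H$ nonempty, open and convex. Let $W\subset U$ be finite, $G'\subset H\setminus U$ bounded, $\theta<1$ and $N\ge1$. Assume that $G'$ cannot be covered by fewer than $N$ sets $\{\ell\ge0\}$ with $\ell$ affine and negative on $U$. Then there are $u^1,\dots,u^N\in G'$ with the following property: no convex combination of the $u^i$ and the points of $W$, in which each $u^i$ has weight $\le\theta$, belongs to $G'$.

*Proof.* We first find a finite $F\subset G'$ and a nonempty polytope $K$ with $W\subset K\subset U$ which satisfy the covering assumption of Lemma 2. For $N=1$ any point of $G'$ and any such polytope will do.

For $N>1$ fix a norm on the affine functions on $H$. On the compact set of $(N-1)$-tuples of functions of norm one, consider the closed conditions

$$\max_i\ell_i(u)\ge0\quad(u\in G'),\qquad\max_i\ell_i(z)\le0\quad(z\in U).$$

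A nonzero affine function which is nonpositive on the open set $U$ is negative there. So these conditions are inconsistent, and finitely many of them are already inconsistent. Let $F$ consist of the points $u$ involved. Let $K\subset U$ be a nonempty polytope containing $W$ and the points $z$ involved. A covering of $F$ by fewer than $N$ sets as in Lemma 2 would, after normalization and padding with negative constants, satisfy these finitely many conditions. Hence there is none.

Apply Lemma 2 with $G:=\operatorname{cl}G'$, which misses $U$. The combinations $\lambda_0w+\sum\lambda_ix_i$ with $w\in K$ and $\lambda_1,\dots,\lambda_N\le\theta$ form a compact set at a distance $\delta>0$ from $G$. Any $u^i\in G'$ with $\|u^i-x_i\|<\delta$ have the required property. q.e.d.

**Theorem 2.** If $M$ is convex of order $k$, and $D$ is a convex set disjoint from $M$, then $M$ can be partitioned into $2k$ classes whose convex hulls miss $D$.

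*Proof.* Let $\theta$ be the constant belonging to $M$, and let $F\subset M$ be finite. We replace $M$ and $D$ by their preimages under the barycentre map on $\Delta(F)\subset\mathbb R^F$. Thus $F\subset M\subset\Delta(F)$ and $D\subset\Delta(F)$, and the hypotheses are preserved.

For $\emptyset\ne B\subset F$ we regard $\mathbb R^B$ as a subspace of $\mathbb R^F$ and denote by $H_B$ the affine hull of $\Delta(B)$. The affine functions on $H_B$ are written $\ell(u)=\sum_{a\in B}\ell_au_a$ with $\ell\in\mathbb R^B$.

*Step 1: thick sets.* Call $B\neq\emptyset$ *thick* iff $D\cap\Delta(B)$ spans $\mathbb R^B$. Equivalently, $D\cap\Delta(B)$ has a nonempty interior $U_B$ in $H_B$. The union of two thick sets is thick.

We claim that a set $B$ without thick subsets splits into two parts whose simplices miss $D$. The proof is the usual lexicographic induction, the case $B=\emptyset$ being trivial. Choose $\ell\in\mathbb R^B\setminus\{0\}$ vanishing on $D\cap\Delta(B)$. Split the smaller set $\{a\in B\mid\ell_a=0\}$ into two such parts. Add $\{a\mid\ell_a>0\}$ to the first part and $\{a\mid\ell_a<0\}$ to the second. A point of $D$ supported in an enlarged part is annihilated by $\ell$. It is therefore supported in the original part, which is impossible.

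It remains to cover $F$ by $k$ sets without thick subsets.

*Step 2: cuts.* A *cut* $c$ consists of a set $B_c\subset F$, its *base*, and a vector $\ell_c\in\mathbb R^{B_c}\setminus\{0\}$ such that

$$\ell_c\le0\ \text{ on }D\cap\Delta(R)\quad\text{for every thick }R\subset B_c .$$

Let $Z_c$ and $B_c^+$ be the subsets of $B_c$ where the entries of $\ell_c$ are zero and positive, respectively. Note that $Z_c\ne B_c$. We say that $c$ *catches* $u\in\Delta(F)$ iff

$$\operatorname{supp}u\subset B_c,\qquad\operatorname{supp}u\not\subset Z_c,\qquad\ell_c(u)\ge0.$$

The points not caught by $c$ form a convex set. Indeed, let $u$ be a combination of such points with positive weights, and let $\operatorname{supp}u\subset B_c$. Each of the points is then supported in $B_c$, and either is supported in $Z_c$ or has $\ell_c<0$. The same alternative holds for $u$.

For nonempty $B\subset F$, in order of decreasing cardinality, we define a finite family $L_B$ of cuts with base $B$. Let $M_B$ be the set of those $u\in M$ with $\operatorname{supp}u=B$ which are caught by no cut from any $L_{B'}$ with $B'\supsetneq B$. The family $L_B$ is to catch every point of $M_B$.

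- If $B$ is thick, let $L_B$ be such a family *of least cardinality*. A finite one exists. To see this, use Lemma 3 with $H=H_B$, $U=U_B$, $W=\emptyset$, $G'=M\cap\Delta(B)$ and $N=k+1$. Its conclusion is false, so $G'$ is covered by at most $k$ sets $\{\ell\ge0\}$ with $\ell<0$ on $U_B$. Since $D\cap\Delta(B)\subset\operatorname{cl}U_B$, these functions define cuts, and they catch all of $M_B$.
- If $B$ is not thick, the union $B_0$ of its thick subsets is different from $B$. The indicator vector of $B\setminus B_0$ defines a cut which catches every point with support $B$. Let $L_B$ consist of this cut if $M_B\neq\emptyset$, and let $L_B$ be empty otherwise.

Let $L$ be the union of all $L_B$. Every point of $M$ is caught by a member of $L$. Applied to the vertices this gives

$$F=\bigcup_{c\in L}B_c^+ .\tag{3}$$

*Step 3: chains.* Define a strict partial order on $L$ by

$$c'\prec c\ :\iff\ B_{c'}\subset Z_c .$$

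The union of the sets $B^+_c$ along a chain has no thick subset. Suppose that $R$ were one, and let $c$ be the greatest member of the chain with $R\cap B_c^+\ne\emptyset$. Then $R\subset B_c^+\cup Z_c$, so $\ell_c\ge0$ on $\Delta(R)$. Since $c$ is a cut, $\ell_c$ vanishes on $D\cap\Delta(R)$, and this set spans $\mathbb R^R$. Thus $R\subset Z_c$, a contradiction.

In view of (3) and Dilworth's theorem, we have only to exclude an antichain with $k+1$ elements.

*Step 4: antichains.* Let $I\subset L$ be an antichain with $|I|=k+1$. Put $I_B:=I\cap L_B$ and

$$G_B:=\{u\in M_B\mid u\text{ is caught by no cut from }L_B\setminus I_B\}.$$

Now in order of increasing cardinality of $B$, we choose $|I_B|$ points of $G_B$, called the *witnesses of $B$*, in such a way that

$$\begin{gathered}\text{no convex combination of witnesses of subsets of }B\\ \text{(including }B\text{), with all weights }\le\theta,\text{ lies in }G_B.\end{gathered}\tag{4}$$

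If $I_B=\emptyset$, then $G_B=\emptyset$ and there is nothing to do.

Let $I_B\ne\emptyset$, and let $W$ be the set of witnesses of proper subsets of $B$. Take $c\in I_B$, and let $w\in W$ be a witness of $B'$. Since $w\in M_{B'}$, it is not caught by $c$. Since $I_{B'}\neq\emptyset$ and $I$ is an antichain, $\operatorname{supp}w=B'\not\subset Z_c$. Consequently

$$\ell_c(w)<0\qquad\forall c\in I_B,\ \forall w\in W.\tag{5}$$

If $B$ is not thick, its only cut has nonnegative entries, so (5) forces $W=\emptyset$. Any point of $G_B=M_B\ne\emptyset$ serves as the witness, and (4) holds because $\theta<1$.

If $B$ is thick, put $U:=\{u\in H_B\mid\ell_c(u)<0\ \ \forall c\in I_B\}$. This open convex set contains $U_B$, and by (5) it contains $W$. It misses $G_B$, since every point of $G_B$ is caught by a member of $I_B$. Suppose that $G_B$ could be covered by fewer than $|I_B|$ sets $\{\ell\ge0\}$ with $\ell<0$ on $U$. These functions would define cuts with base $B$ which could replace $I_B$ in $L_B$, contrary to minimality. So Lemma 3, with $G'=G_B$ and $N=|I_B|$, provides witnesses satisfying (4).

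Altogether we have $k+1$ witnesses, all in $M$. Some convex combination $u$ of them, with weights $\le\theta$, lies in $M$. Let $B:=\operatorname{supp}u$. Each witness with positive weight is a witness of a subset of $B$. By the definitions, it is caught neither by a cut from an $L_{B'}$ with $B'\supsetneq B$ nor by a cut from $L_B\setminus I_B$. By the convexity noted in Step 2, the same is true of $u$. Hence $u\in G_B$, which contradicts (4). q.e.d.

## 5. Multiplier conditions

We return to the setting of Section 2 and fix $y^o\in Y$. We say that $C'\subset C$ *admits a Lagrangian* iff there is $y^*\in P^*\setminus\{0\}$ with the following property. For every finite $\mathcal X\subset C'$ and every $\varepsilon>0$ there are a finite $\mathcal T\subset T$ and $v_t\ge0$ $(t\in\mathcal T)$ such that

$$\langle y^*,y^o\rangle\le\langle y^*,\Phi(x)\rangle+\sum_{t\in\mathcal T}v_t\varphi(t,x)+\varepsilon\qquad\forall x\in\mathcal X.\tag{6}$$

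For $C'=C$ and $y^o=\Phi(x^o)$ this is the condition of [10, Theorem 5]. The next lemma is essentially the finite-dimensional step in the proof of that theorem; see also [16].

**Lemma 4.** Let $\mathcal X\subset C$ be finite and nonempty. Let $g\in\mathbb R^{\mathcal X}$ satisfy $\sum u_xg_x\ge0$ for all feasible $u\in\Delta(\mathcal X)$. Then for every $\varepsilon>0$ there are $\mathcal T\subset T$ with $|\mathcal T|\le|\mathcal X|$ and $v_t\ge0$ such that

$$g_x+\sum_{t\in\mathcal T}v_t\varphi(t,x)+\varepsilon\ge0\qquad\forall x\in\mathcal X.$$

If $T$ is finite, $\varepsilon=0$ is allowed.

*Proof.* Let $\Gamma\subset\mathbb R^{\mathcal X}$ be the convex cone generated by the unit vectors and the vectors $-\varphi(t,\cdot)$. Every nonzero element of its dual cone is a positive multiple of a feasible $u\in\Delta(\mathcal X)$. Hence $g\in\operatorname{cl}\Gamma$. As $(1,\dots,1)\in\operatorname{int}\Gamma$, we obtain $g+\varepsilon(1,\dots,1)\in\Gamma$, and Carathéodory's theorem bounds $|\mathcal T|$. For finite $T$ the cone $\Gamma$ is closed. q.e.d.

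**Theorem 3.** Let (A$_k$) hold and $N:=2k$, or let (B$_k$) hold and $N:=k$. Then (2) has no solution if and only if $C$ can be partitioned into $N$ classes, each of which admits a Lagrangian. In particular, $x^o\in S$ solves (1) if and only if such a partition exists for $y^o=\Phi(x^o)$. In (6) one may require $|\mathcal T|\le|\mathcal X|$, and for finite $T$ also $\varepsilon=0$.

*Proof.* Let the partition exist, let $x\in S$, and let $y^*$ belong to the class of $x$. From (6) with $\mathcal X=\{x\}$ and $\varepsilon\to0$ we obtain $\langle y^*,\Phi(x)-y^o\rangle\ge0$. Since $y^*$ is positive on $\operatorname{int}P$, the point $x$ does not solve (2).

Conversely, let (2) have no solution. The set

$$D:=\{u\in\Delta(C)\mid u\text{ feasible},\ \bar\Phi(u)<_Py^o\}$$

is convex. It misses $\mathcal M$, because a point realizing an element of $D$ would solve (2). Under (A$_k$) apply Lemma 1 and Theorem 2 to $\mathcal M$. Under (B$_k$) apply Theorem 1 to $\mathcal M_0$. Restricting the partition to $C$, we obtain classes $C_1,\dots,C_N$ with $\Delta(C_j)\cap D=\emptyset$. Thus each of the convex sets

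$$V_j:=\{\bar\Phi(u)-y^o\mid u\in\Delta(C_j)\text{ feasible}\}$$

is disjoint from $-\operatorname{int}P$. Separation gives $y_j^*\in P^*\setminus\{0\}$ which is nonnegative on $V_j$. If $V_j$ is empty we separate $\{0\}$ instead, which is possible because $P\neq Y$. For finite nonempty $\mathcal X\subset C_j$, Lemma 4 with $g_x:=\langle y_j^*,\Phi(x)-y^o\rangle$ yields (6) and the two supplements. q.e.d.

The partition and the functionals $y_j^*$ do not depend on $\mathcal X$ or $\varepsilon$. By example (a), Theorem 3 contains [10, Theorem 5]. For examples (b) and (c) a little more can be said.

**Corollary 1.** Let (A$_1$) hold, for instance König's condition. Then $x^o\in S$ solves (1) if and only if, for $y^o=\Phi(x^o)$, the set $C$ is the union of two sets which admit a Lagrangian with the same $y^*$.

*Proof.* Only necessity needs proof. By (A$_1$) the set $\Phi(S)+P$ is convex of order 1. So is its closure, since the admissible weights form a compact set. This closure misses the open convex set $y^o-\operatorname{int}P$, and by Theorem 1 its convex hull does too. Separation gives $y^*\in P^*\setminus\{0\}$ with $\langle y^*,\Phi(x)-y^o\rangle\ge0$ on $S$. Now apply Theorem 3 to the scalar objective $\langle y^*,\Phi(\cdot)\rangle$, and normalize the two positive scalar multipliers to 1. q.e.d.

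**Corollary 2.** Let $C=\{x\in C_0\mid Ax\in\mathbb Z^p\}$, where $A$ is linear, $C_0$ is convex, $\Phi$ is $P$-convex on $C_0$ and all $\varphi(t,\cdot)$ are convex on $C_0$. Then $x^o\in S$ solves (1) if and only if there are convex sets $H_1,\dots,H_{2^p}\subset\mathbb R^p$ covering $\mathbb Z^p$ such that each convex set $C_0\cap A^{-1}(H_j)$ admits a Lagrangian for $y^o=\Phi(x^o)$.

*Proof.* Sufficiency follows as before. If $x^o$ solves (1), the convex set

$$D:=\{Ax\mid x\in C_0,\ \varphi(t,x)\le0\ \ \forall t\in T,\ \Phi(x)<_Py^o\}$$

misses $\mathbb Z^p$. Let the $H_j$ be the convex hulls of the classes which Theorem 1 gives for $M=\mathbb Z^p$. Apply Theorem 3, with (B$_1$), to each nonempty $C_0\cap A^{-1}(H_j)$. q.e.d.

## 6. The number of Lagrangians

In this section we assume:

- $C$ is a nonempty subset of a real linear space $X$;
- $Y=\mathbb R$ and $P=\mathbb R_+$;
- $\Phi$ and all $\varphi(t,\cdot)$ are affine functions on $X$.

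Let $k(C)\le\infty$ be the least $k$ for which $C$ is convex of order $k$. Let $N(C)\le\infty$ be the least $N$ such that, for every such system (2) without a solution, $C$ is a union of $N$ sets admitting a Lagrangian.

**Theorem 4.**
(i) For every $C$ we have $k(C)\le N(C)\le2k(C)$.
(ii) If $C$ is polytopally closed, then $N(C)=k(C)$. This remains true if only systems with $y^o=\Phi(x^o)$, $x^o\in S$, are considered.
(iii) For every $k$ there are a set $C$ which is convex of order $k$, and a problem (1) on $C$ with finite $T$ and a solution $x^o$, such that $2k$ classes are needed for $y^o=\Phi(x^o)$. For $k=2^p$ one can take $C=\mathbb Z^p\times\mathbb Q^2$.

*Proof.* The upper bounds follow from Lemma 1 and Theorem 3. For the lower bounds we choose affine constraints whose solution set in $X$ is a prescribed polytope $K$. Call two points of $C$ *incompatible* iff the segment between them contains a point $x\in K$ with $\Phi(x)<y^o$. Averaging (6) shows that a set admitting a Lagrangian contains no incompatible pair.

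(i) Let $1\le N<k(C)$. Then there are $x_1,\dots,x_{N+1}\in C$ such that the polytope $K$ of their convex combinations with weights $\le\frac12$ misses $C$. Take $\Phi:=0$ and $y^o:=1$. Then (2) has no solution, and the $x_i$ are pairwise incompatible. Hence $N(C)>N$.

(ii) With these points and this $K$, let $F:=\{x_1,\dots,x_{N+1}\}$ and $G:=C\cap\operatorname{conv}F$. A halfspace which misses $K$ contains at most one $x_i$. So Lemma 2 gives $z_1,\dots,z_{N+1}\in C$ such that no convex combination of them with all weights $<1$ lies in $C$. In particular they are distinct vertices of their convex hull.

Choose $\Phi$ with $\Phi(z_i)<\Phi(z_1)$ for $i\ne1$. Replace $K$ by the convex hull of $z_1$ and the midpoints $\frac12(z_i+z_j)$, $i\ne j$. Then $S=\{z_1\}$, so $x^o:=z_1$ solves (1). For $y^o=\Phi(z_1)$ the $z_i$ are pairwise incompatible.

(iii) Choose $p$ with $2^p\ge k$, and distinct points $z_1=0,z_2,\dots,z_k$ in $\{0,1\}^p$. Let $C:=\{z_1,\dots,z_k\}\times\mathbb Q^2$, or $C:=\mathbb Z^p\times\mathbb Q^2$ if $k=2^p$. Among any $k+1$ points of $C$, two have their midpoint in $C$.

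Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$, and let $w:=(\alpha,1-\alpha)$ with irrational $\alpha\in(0,1)$. Let $K$ be the convex hull of the origin, the points $(z_i,w)$, and the points

$$\tfrac12(z_i,e_r)+\tfrac12(z_j,e_s)\qquad(i\ne j;\ r,s\in\{1,2\}).$$

The first component of a point of $K\cap C$ is some $z_i$, hence a vertex of the cube. The point is therefore a convex combination of generators with this first component. So it is $(z_i,w)$ with $i\neq1$, or $(0,\mu w)$ with $0\le\mu\le1$. Only the origin among these is rational. Thus $S=\{0\}$, and $x^o:=0$ solves (1).

Let $\Phi$ be minus the sum of the last two coordinates. Then $y^o=0$, and $\Phi=-1$ at all generators of $K$ other than the origin. Hence the $2k$ points $(z_i,e_r)$ are pairwise incompatible. q.e.d.

Each of these lower bounds comes from a single finite set $\mathcal X$. Nothing would be gained, therefore, by letting the partition and the functionals depend on $\mathcal X$.

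The vertices of the unit cube show that $k(\mathbb Z^p)=2^p$. So $2^p$ is the exact number for $\mathbb Z^p$, and $2^{p+1}$ is the exact number for $\mathbb Z^p\times\mathbb Q^2$. For $p=0$ we see that [10, Theorem 5] fails on midpoint convex sets, so that Corollary 1 needs both of its sets.

Part (i) shows that convexity of finite order is necessary as well as sufficient for a bounded number of Lagrangians. For general $C$ this necessity concerns (2) with arbitrary $y^o$. For attained values $y^o=\Phi(x^o)$ we have proved it only when $C$ is polytopally closed.

## 7. Ordering cones without interior

Theorems 1 and 2 impose no openness on $D$. This lets us treat other notions of efficiency, provided that $y^*$ may depend on the finite sets considered, as in the finite tests of [16]. We return to arbitrary $C,T,\Phi,\varphi$ and assume:

- $Y$ is locally convex;
- $P$ is a closed convex cone, whose interior may be empty;
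- $Q\subset Y$ is a nonempty convex set with $Q+P\subset Q$.

The hypotheses (A$_k$) and (B$_k$) keep their meaning. We consider the system

$$x\in S,\qquad\Phi(x)\in y^o-Q.\tag{7}$$

For $Q=P\setminus(-P)$ and $y^o=\Phi(x^o)$, its inconsistency means that $x^o\in S$ is efficient in the sense of Pareto.

**Theorem 5.** Let (A$_k$) hold and $N:=2k$, or let (B$_k$) hold and $N:=k$. Then (7) has no solution if and only if $C$ can be partitioned into $N$ classes with the following property. For every nonempty finite subset $\mathcal X$ of a class and every nonempty finite $\mathcal Q\subset Q$, there are $y^*\in P^*$, a finite $\mathcal T\subset T$ and $v_t\ge0$ such that

$$\langle y^*,y^o-q\rangle<\langle y^*,\Phi(x)\rangle+\sum_{t\in\mathcal T}v_t\varphi(t,x)\qquad\forall x\in\mathcal X,\ \forall q\in\mathcal Q.\tag{8}$$

*Proof.* If $x$ solves (7), then (8) is impossible for $\mathcal X=\{x\}$ and $\mathcal Q=\{y^o-\Phi(x)\}$.

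Conversely, let (7) have no solution. Since $Q+P\subset Q$, the convex set $D$ of all feasible $u\in\Delta(C)$ with $\bar\Phi(u)\in y^o-Q$ misses $\mathcal M$. As in Theorem 3 we obtain $N$ classes $C_j$ with $\Delta(C_j)\cap D=\emptyset$. For $\mathcal X\subset C_j$ the set

$$V:=\{\bar\Phi(u)-y^o+q\mid u\in\Delta(\mathcal X)\text{ feasible},\ q\in\operatorname{conv}\mathcal Q\}$$

is compact and convex, and it misses the closed cone $-P$. By strong separation there is $y^*\in P^*$ with $y^*\ge1$ on $V$; if $V$ is empty, take $y^*=0$. Lemma 4, with $\varepsilon=\frac12$ and

$$g_x:=\langle y^*,\Phi(x)-y^o\rangle+\min_{q\in\mathcal Q}\langle y^*,q\rangle-1,$$

gives (8). q.e.d.

Related characterizations of weak solutions of vector problems, in locally convex spaces and for cones with interior points, are given in [5].
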